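# The Cost of Removing the Perturbation Classifier: Nearly Matching Bounds on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** PROTECTOR defends against several perturbation types by guessing the type of an input and routing it to a specialized predictor. We determine, up to logarithmic factors in the exponent, how much model size routing can save on two spherical Gaussians with $k$ symmetric convex perturbation types. We construct a task on which a simple router and two one-coordinate predictors have arbitrarily small robust error. On this task, every one-hidden-layer network with Lipschitz or bounded activations needs $\exp(\tilde\Omega(\sqrt k/\rho))$ units to reach 60% robust accuracy, whatever its weights, even if it receives a signal $\rho$ times stronger. These types leave some coordinates unconstrained; for majority votes, weighted $\ell_\infty$ balls suffice. Conversely, for $\rho\ge4$, every task that admits robust error $1/(200k^2)$ is solved to 99% robust accuracy, with the stronger signal, by a majority vote of $\exp(\tilde O(1+\sqrt k/\rho))$ linear classifiers.

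## 1 INTRODUCTION

A model trained against one kind of attack is often fragile against another. Maini et al. [2022] address this with PROTECTOR, a pipeline in which a perturbation classifier $C_{adv}$, the *router*, selects a specialized predictor. Their Theorem 2 gives about 99% accuracy against $\ell_1$ and $\ell_\infty$ attacks on a Gaussian task. The explanation is a tension: an attack that misleads the router tends to leave the selected predictor correct.

That theorem does not show that the router is needed, and their Appendix C.4 acknowledges that a single model also works. In fact, the ordinary Bayes classifier does. Their task has class means $\pm\alpha w$, with $w=(1,d^{-1/2},\dots,d^{-1/2})\in\mathbb R^{d+1}$, $\alpha\ge10\sigma$ and $d\ge100$. The radii are $\epsilon_1=\sqrt d\,\epsilon_\infty=\alpha+2\sigma$. Either attack moves $w^\top x$ by at most $1.1(\alpha+2\sigma)$, which leaves a margin of more than $4.8$ standard deviations.

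We ask how far the example can be strengthened. *On two Gaussians, how large can a network or ensemble be forced to become when the router is removed?* Our contributions are as follows.

- **Lower bound.** With $k$ types, a router over two specialists can do the work of $\exp(\tilde\Omega(\sqrt k))$ units in a single hidden layer (Theorem 1). Each type alone is handled by reading one coordinate, so the difficulty comes entirely from their union.
- **Upper bound.** This is essentially the largest saving possible. If the unrouted model receives a signal $\rho\ge4$ times stronger, the worst-case exponent over tasks with small achievable error is $1+\sqrt k/\rho$, up to logarithmic factors (Theorem 2 and Corollary 1).

## 2 RELATED WORK

**Gaussian models.** For one symmetric convex type, a linear classifier is optimal [Bhagoji et al., 2019]. Tramèr and Boneh [2019, Appendix I] give the closest earlier separation: a task on which robustness to a union of $\ell_1$ and $\ell_\infty$ attacks requires a nonlinear classifier. We quantify how much nonlinearity a union can require. Our Lemma 1 and the pipeline in Proposition 1 adapt the pairwise tests of Goldenshluger et al. [2015], and serve as background.

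**Routing and depth.** He et al. [2026] compare routing with fixed convex combinations of the same experts in squared risk. We allow the unrouted model to choose entirely new units. Nakkiran [2019] shows that robustness can require exponentially more complex classifiers, by encoding a hard function in the data. Depth separations such as those of Eldan and Shamir [2016], Safran et al. [2024] and Safran [2026] concern approximation in $L_2$. Here only the sign must be right, the data are two Gaussians, and a nearly matching upper bound holds for the whole class of tasks.

**Techniques.** The conflict between rows and columns in our task comes from symmetric alternation [Canetti, 1996, Russell and Sundaram, 1998]. Forcing a score to grow by alternating its sign follows Beigel [1994]. The use of Markov's inequality and Chebyshev polynomials follows Nisan and Szegedy [1994]. The upper bound also uses polynomial error reduction [Buhrman et al., 2007], the sampling of hidden units [Barron, 1993], and the grouping of coordinates familiar from approximating $\ell_\infty$ distances [Saks and Sun, 2002].

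## 3 PROBLEM SETTING

**Setup.** A *task* consists of $\mu\in\mathbb R^d$, $\sigma>0$, and $k$ perturbation types $B_1,\dots,B_k\subseteq\mathbb R^d$. Each type is nonempty, closed, convex and origin-symmetric, and may be unbounded. For a *signal boost* $\rho\ge1$, the data are
$$y\sim\mathrm{Unif}\{-1,+1\},\qquad x=\rho y\mu+e,\qquad e\sim\mathcal N(0,\sigma^2I).$$
The robust error of a Borel classifier $f$ is
$$\mathrm{err}_\rho(f)=\mathbb P\big[\exists\,\delta\in B_1\cup\dots\cup B_k:\ f(x+\delta)\ne y\big].$$
The adversary thus knows the entire defense. The original task has $\rho=1$. A boost is equivalent to shrinking both the noise and the attacks by a factor $\rho$.

**Defenses.** A *pipeline* has the form $f(x)=M_{C_{adv}(x)}(x)$. A *flat model of size $N$* has the form $\operatorname{sign}F$, where $\operatorname{sign}0=+1$ and
$$F(x)=\sum_{t=1}^N\varphi_t(w_t^\top x),\qquad |\varphi_t(s)-\varphi_t(s')|\le K_t(1+|s-s'|).\tag{1}$$
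The functions $\varphi_t$ are Borel. The vectors $w_t$ and the finite constants $K_t$ are arbitrary. This covers ReLU, sigmoid and threshold networks with one hidden layer, and weighted ensembles of linear classifiers. A *vote* is a flat model whose summands have the form $\operatorname{sign}(w_t^\top x-b_t)$.

Throughout, $c$ and $C$ denote positive absolute constants.

## 4 ROUTED AND FLAT DEFENSES

### 4.1 SMALL PIPELINES

Whenever very small robust error is achievable, a small pipeline is robust.

**Proposition 1.** *Suppose some classifier has $\mathrm{err}_1\le\eta$, where $0<\eta<1/2$. Then a pipeline with $k$ linear specialists, whose router makes $2k^2$ linear comparisons, has $\mathrm{err}_1\le k(k+1)\eta$. If $k=2$, a vote of size three has $\mathrm{err}_1\le2\eta$.*

The proof is in Appendix A. The last statement explains why we look beyond two types.

### 4.2 A TASK THAT NEEDS THE ROUTER

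Let $k\ge4$ and $n=2\lfloor k/4\rfloor$, so that $k/4\le n\le k/2$. An input consists of an $n\times n$ matrix $X$ and two further features $x_{row},x_{col}$. Every coordinate of $\mu$ equals $1$.

Each type can change its *protected* coordinates by at most $1/2$ and all other coordinates arbitrarily.

- Row type $i$ protects row $i$ of $X$ and $x_{row}$.
- Column type $j$ protects column $j$ of $X$ and $x_{col}$.

We repeat types if $2n<k$. Given $0<\eta\le0.1$, we take any $\sigma>0$ with $\mathbb P[\|e\|_\infty\ge1/4]\le\eta$.

The specialists are $\operatorname{sign}(x_{row})$ and $\operatorname{sign}(x_{col})$. The router selects the first exactly when some row of $X$ agrees in sign with $x_{row}$ in every entry.

**Theorem 1 (Cost of removing the router).** *For this task and every $\rho\ge1$:*

*(a) The pipeline has $\mathrm{err}_1\le\eta$.*

*(b) Every flat model of size $N$ with $\mathrm{err}_\rho\le0.4$ satisfies*
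$$\ln N\ \ge\ \frac{c\sqrt k}{\rho\ln k}-C.$$

*(c) Restrict every type further to $\|\delta\|_\infty\le8k^3$, making it a weighted $\ell_\infty$ ball. Every vote of size $N$ with $\mathrm{err}_\rho\le0.4$ satisfies $\ln N\ge c\sqrt k/\rho-C\ln k$.*

Part (a) is an exact form of the tension behind PROTECTOR. A column attack can misdirect the router, but only by giving $x_{row}$ the correct sign. The proof is in Appendix B.

### 4.3 OPTIMALITY OF THE EXAMPLE

**Theorem 2 (Replacing the router by a vote).** *Consider any task with $k\ge2$ types, in any dimension, on which some classifier has $\mathrm{err}_1\le\eta$, where $0<\eta<1/2$. For every $\rho\ge4$ there is a vote with $\mathrm{err}_\rho\le k(k+1)\eta$ whose size satisfies*
$$\ln N\le C(1+\sqrt k/\rho)\ln^2k.$$
*If $\rho\ge4\sqrt{k\ln(4k)}$, one can take $N\le k^C$.*

The proof is in Appendix C. Taking $\eta=1/(200k^2)$ in both theorems gives the trade-off.

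**Corollary 1.** *Consider the tasks with $k\ge4$ types that admit $\mathrm{err}_1\le1/(200k^2)$. Let $N^*(k,\rho)$ be the least size that suffices, on each of them, for some flat model to achieve $\mathrm{err}_\rho\le0.01$. For $\rho\ge4$,*
$$\frac{c\sqrt k}{\rho\ln k}-C\ \le\ \ln N^*(k,\rho)\ \le\ C\Big(1+\frac{\sqrt k}{\rho}\Big)\ln^2k.$$

On all these tasks, the pipeline of Proposition 1 reaches 99% with no boost. Flat models of polynomial size need a boost of $\tilde\Theta(\sqrt k)$ in the worst case.

## 5 CONCLUSION

On Gaussian data, routing can save a factor exponential in roughly $\sqrt k$. For tasks with small achievable error and a boost of at least four, it cannot save substantially more. Our lower bounds concern one hidden layer and many coordinate-dependent types. They do not cover deeper models or the three standard $\ell_p$ balls, and the bound for arbitrary weights uses unbounded types. Removing that last restriction, and closing the logarithmic gap, remain open.

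## A PAIRWISE FEATURES (PROPOSITION 1)

We first extract one linear feature for each pair of types, and then build the router from these features. Write $h_i(v)=\sup_{\delta\in B_i}v^\top\delta\ge0$. Define $z>0$ by $\Phi(-z)=\eta$, where $\Phi$ is the standard normal distribution function.

**Lemma 1.** *If some classifier has $\mathrm{err}_1\le\eta$, there are vectors $v_{ij}=v_{ji}$, for $1\le i,j\le k$, such that*
$$v_{ij}^\top\mu=1,\qquad \tfrac12\big(h_i(v_{ij})+h_j(v_{ij})\big)+z\sigma\|v_{ij}\|_2\le1.\tag{2}$$

*Proof.* Take $a\in B_i$ and $b\in B_j$. Shifting the positive class by $-a$ and the negative class by $b$ forces error at least $\Phi(-\|\mu-(a+b)/2\|_2/\sigma)$. So $\mu$ has distance at least $z\sigma$ from the closure of $(B_i+B_j)/2$. The unit vector $u$ pointing from the nearest point of this convex set to $\mu$ satisfies $u^\top\mu\ge(h_i(u)+h_j(u))/2+z\sigma$. Set $v_{ij}=u/(u^\top\mu)$. ∎

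Let $\mathcal E$ be the event that $|v_{ij}^\top e|<z\sigma\|v_{ij}\|_2$ for all $i\le j$. It fails with probability at most $k(k+1)\eta$.

**Decision rule.** Put $\tau_{ij}=(h_j(v_{ij})-h_i(v_{ij}))/2=-\tau_{ji}$. A label–type pair $(y',i)$ *passes* at an input $\tilde x$ if $y'v_{ij}^\top\tilde x>\tau_{ij}$ for every $j$. The router outputs the type of any passing pair, or type 1 if there is none. The specialists are $M_i(\tilde x)=\operatorname{sign}(v_{ii}^\top\tilde x)$.

On $\mathcal E$, the true pair passes by (2). The pairs $(y,i)$ and $(-y,j)$ cannot both pass, since their conditions on $v_{ij}$ contradict each other. As $\tau_{ii}=0$, the selected specialist returns the label of its passing pair, which is $y$.

**Two types.** Order the types so that $\tau=\tau_{12}\ge0$. Take the vote of $\operatorname{sign}(v_{12}^\top\tilde x-\tau)$, $\operatorname{sign}(v_{12}^\top\tilde x+\tau)$ and $M_2$. Except with probability $2\eta$, we have $yv^\top e>-z\sigma\|v\|_2$ for both $v=v_{12}$ and $v=v_{22}$. A type 1 attack then leaves the first two members correct. A type 2 attack leaves $M_2$ and at least one of the first two correct. ∎

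## B COST OF REMOVING THE ROUTER (THEOREM 1)

Appendix B.1 proves part (a) and turns robustness into sign constraints on matrices. Appendix B.2 defines attacks that alternately overwrite rows and columns. Appendix B.3 shows that a score with the correct signs on these attacks has a large Fourier norm relative to its initial margin. Appendix B.4 controls the individual units of a flat model without restricting its weights. Appendix B.5 combines these facts.

### B.1 ROBUSTNESS AS SIGN CONSTRAINTS

**The pipeline.** Suppose $\|e\|_\infty<1/4$, so that every protected coordinate has sign $y$ after the attack. Under a row attack, the router selects $x_{row}$, which is correct. Under a column attack, $x_{col}$ is correct. If the router instead selects $x_{row}$, then some row agrees with $x_{row}$. That row meets the protected column, so $x_{row}$ is also correct. This proves (a).

**Flat models.** We may assume $\rho\le\sqrt k$ and $n\ge4$, since otherwise (b) and (c) hold by the choice of $C$.

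Suppose $\mathrm{err}_\rho\le0.4$. Each class has conditional robust accuracy at least $0.2>\eta$. Hence, for each $y$, some point within $\ell_\infty$ distance $1/4$ of $\rho y\mu$ is robustly classified as $y$. The model must therefore output $y$ whenever all protected coordinates of some type are within $1/4$ of $\rho y$.

Restrict the score to inputs $(\rho X,x_{row}=\rho,x_{col}=-\rho)$, call the result $F(X)$, and set $\varepsilon=1/(8\rho)$. Then $F$ has the form (1), and
$$\begin{aligned}F(X)&\ge0&&\text{if some row has all entries within }2\varepsilon\text{ of }+1,\\ F(X)&<0&&\text{if some column has all entries within }2\varepsilon\text{ of }-1.\end{aligned}\tag{3}$$

### B.2 ALTERNATING ATTACKS

**Noise.** Let $\mathrm{Tri}(b)$ be the law of the sum of two independent uniform variables on $[-b/2,b/2]$. Its characteristic function is $\chi(bt)$, where $\chi(t)=\sin^2(t/2)/(t/2)^2$. For every real vector $t$,
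$$0\le\prod_i\chi(t_i)\le\big(1+\|t\|_2^2/12\big)^{-1}.\tag{4}$$
It suffices to check that $\sin^2x/x^2\le(1+x^2/3)^{-1}$. For $|x|\ge\pi$, use $\sin^2x\le1$. For $0<|x|<\pi$, pair opposite indices in $\sin^{-2}x=\sum_{j\in\mathbb Z}(x-j\pi)^{-2}$ to obtain $\sin^{-2}x\ge x^{-2}+1/3$.

Set $L=10n^2$. Draw independent variables $a_i,c_j\sim\mathrm{Tri}(\varepsilon)$ and $W_{ij}\sim\mathrm{Tri}(L)$.

**Histories.** Divide the rows into $n/2$ fixed pairs, and likewise the columns. A *move* uses a previously unused pair and gives one member the sign $+1$ and the other $-1$. The member with sign $+1$ is the *leader*. A *history* $H$ is a sequence of moves. Writing $s_i$ and $s'_j$ for the signs of used rows and columns, define a random matrix $X^H\in[-L,L]^{n\times n}$ as follows.

| Status of row $i$ and column $j$ | $X^H_{ij}$ |
|---|---|
| Neither used | $W_{ij}$ |
| Only the row used | $1+c_j$ |
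| Only the column used | $-1+a_i$ |
| Both used, the row later | $-1+a_i+2s_i$ |
| Both used, the column later | $1+c_j-2s'_j$ |

If the last move uses rows, its leader is within $\varepsilon$ of $+1$ in every entry. If it uses columns, its leader is within $\varepsilon$ of $-1$ in every entry.

### B.3 TRADE-OFF BETWEEN MARGIN AND FOURIER NORM

Say that a real function $G$ has *Fourier mass at most $\Lambda$* if
$$G(X)=\int e^{\mathrm i\langle\xi,X\rangle}\,d\lambda(\xi)\qquad\text{on }[-L,L]^{n\times n}$$
for some complex measure $\lambda$ of total variation at most $\Lambda$.

**Lemma 2.** *Let $H_0$ end with a column move. Fix $m\ge1$ unused row pairs and $m$ unused column pairs. Let $\mathcal H$ consist of $H_0$ and its extensions by these pairs. Let $G$ have Fourier mass at most $1$, and put $V(H)=\mathbb E\,G(X^H)$. Suppose that, on $\mathcal H$, we have $V(H)\ge0$ after a row move and $V(H)\le0$ after a column move. If $V(H_0)\le-e^{-T}$ with $T\ge1$, then*
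$$T\ge\varepsilon\sqrt m/300.$$

*Proof.* **Choosing a history.** Set $\kappa=2T/m$, and let $|H|$ count the moves after $H_0$. Choose $H$ in the finite set $\mathcal H$ to maximize $|V(H)|e^{-\kappa|H|}$, and put $M=|V(H)|\le1$. Comparison with $H_0$ gives $M\ge e^{-T}$ and $|H|\le m/2$.

Assume that $H$ ends with a column move. The other case follows by exchanging rows with columns and changing signs. Let $\ell\in[m/2,m]$ be the number of designated row pairs still unused.

For $b\in\{0,+1,-1\}^\ell$, extend $H$ to $H_b$ by using the pairs with a nonzero entry in $b$. The sign of the entry selects the leader. The order of these moves does not affect the matrix. With $|b|$ the number of nonzero entries, define the real polynomial
$$Q(p)=\sum_b(1-p)^{\ell-|b|}(p/2)^{|b|}\,e^{-\kappa|b|}\,V(H_b).$$
For $b\ne0$, the sign hypothesis and the choice of $H$ give $0\le e^{-\kappa|b|}V(H_b)\le M$. Therefore
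$$Q(0)=-M,\qquad -M(1-p)^\ell\le Q(p)\le M\quad(0\le p\le1).\tag{5}$$

**Bounding $Q$ on a disk.** Put $p_0=\varepsilon^2/48$. We claim that
$$|Q(p)|\le e^{3T}\qquad\text{for all complex }p\text{ with }|p|\le p_0.\tag{6}$$
With $H$ fixed, $Q$ is linear in $G$. It is thus enough to bound the same expression for $G(X)=e^{\mathrm i\langle\xi,X\rangle}$.

Condition on all the $c_j$. The rows are then independent, so the sum over $b$ factors over the $\ell$ pairs. The remaining rows contribute a factor of modulus at most $1$.

Fix a pair $\{i,i'\}$, and let $J$ be the set of used columns. Put $\theta_i=\sum_{j\in J}\xi_{ij}$, and define $\theta_{i'}$ likewise. Let $\zeta$ list the at most $2n$ numbers $\xi_{ij},\xi_{i'j}$ with $j\notin J$. Set
$$A=\prod_u\chi(L\zeta_u),\qquad B=\chi(\varepsilon\theta_i)\chi(\varepsilon\theta_{i'}),$$
$$\omega=\sum_{j\notin J}(\xi_{ij}+\xi_{i'j})(1+c_j),\qquad \gamma=1-\cos(2\theta_i-2\theta_{i'}).$$
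By the table, the factor of this pair is
$$e^{-\mathrm i(\theta_i+\theta_{i'})}\,B\,\big[(1-p)A+p\,e^{-\kappa}e^{\mathrm i\omega}(1-\gamma)\big].\tag{7}$$

We need two estimates. First, $\gamma\le4(\theta_i^2+\theta_{i'}^2)$, so (4) gives $B(1+p_0\gamma)\le1$. Second,
$$|e^{\mathrm i\omega}-1|\le1/n+4(1-A).$$
This is immediate if $A\le1/2$. Otherwise (4) gives $\|\zeta\|_2<\sqrt{12}/L$, and then $|\omega|\le2\sqrt{2n}\,\|\zeta\|_2\le1/n$.

The numbers $e^{-\kappa}$, $e^{\mathrm i\omega}$ and $1-\gamma$ lie in the closed unit disk. Consequently,
$$\big|e^{-\kappa}e^{\mathrm i\omega}(1-\gamma)-A\big|\le\kappa+1/n+\gamma+5(1-A).$$
Since $5p_0\le1$, the modulus of (7) is at most
$$B(1+p_0\gamma)+\kappa+1/n\le1+\kappa+1/n.$$
The product of the $\ell\le m\le n$ factors is at most $e^{2T+1}\le e^{3T}$. This proves (6).

**Applying Markov's inequality.** Let $P$ be the Taylor polynomial of $Q$ at $0$ of degree $D=\lceil9T\rceil\le10T$. By (6) and Cauchy's coefficient estimate,
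$$|P-Q|\le e^{3T}2^{-D}\le e^{-T}/8\le M/8\qquad\text{on }[0,p_0/2].$$
Markov's inequality states that a real polynomial of degree at most $D$, on an interval of length $I$, satisfies $\max|P'|\le2D^2\max|P|/I$. With (5), it gives $|P'|\le9D^2M/(2p_0)$ on $[0,p_0/2]$.

If $1/\ell\le p_0/2$, then (5) also gives
$$P(1/\ell)-P(0)\ge M(1-1/e-1/8)\ge M/2.$$
Hence $\ell p_0\le9D^2\le900T^2$. If $1/\ell>p_0/2$, the same conclusion is immediate. In both cases $m\varepsilon^2/96\le900T^2$, which proves the lemma. ∎

### B.4 HANDLING ARBITRARY WEIGHTS

A flat model might combine enormous units that almost cancel. We show that changing only $O(\log N)$ coordinates exposes such cancellation.

Fix a bounded random matrix $Z$. For an integer $r\ge1$, define
$$\|f\|_{(r)}=\sup_{\|v\|_0\le r}\mathbb E|f(Z+v)|,\qquad [f]_r=\inf_{\ell\text{ affine}}\|f-\ell\|_{(r)},$$
where $\|v\|_0$ counts nonzero entries. Both quantities may be infinite. Both are subadditive in $f$ and nondecreasing in $r$.

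**Lemma 3.** *Let $F=\sum_{t=1}^Nf_t$ have the form (1) on $\mathbb R^{n\times n}$, where $f_t(X)=\varphi_t(\langle w_t,X\rangle)$ and the $w_t$ are pairwise nonparallel unit vectors. Put $r=1+2\lfloor\log_2N\rfloor$ and $\beta=\log_2(8n^4)$. Then*
$$\sum_t[f_t]_1\le N^\beta[F]_r.$$

*Proof.* **Averaging along a line.** For $\|u\|_0\le2$, let $F_u$ be the sum of those $f_t$ with $\langle w_t,u\rangle=0$. We first show that
$$[F_u]_q\le[F]_{q+2}\qquad(q\ge1).\tag{8}$$
Suppose $\|F-\ell\|_{(q+2)}\le M<\infty$ with $\ell$ affine. Average $(F-\ell)(X+\tau u)$ over $\tau\in[-R,R]$. The resulting function has $\|\cdot\|_{(q)}\le M$.

For any $\varphi$ as in (1),
$$\frac1{2R}\int_{-R}^R\big(\varphi(s+\tau)-\varphi(\tau)\big)\,d\tau=s\,\frac{\varphi(R)-\varphi(-R)}{2R}+O\Big(\frac{K|s|(1+|s|)}R\Big).$$
The coefficient of $s$ stays bounded as $R\to\infty$. Apply this, after rescaling $\tau$, to each unit with $\langle w_t,u\rangle\ne0$. The averaged function then equals $F_u+\ell_R+o(1)$, uniformly on bounded sets, where the $\ell_R$ are affine with bounded slopes.

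The bound at $v=0$ shows that the constant terms of $\ell_R$ are bounded too. Along a subsequence, $\ell_R$ converges to an affine function $\ell_\infty$. For each fixed $v$ with $\|v\|_0\le q$, we obtain $\mathbb E|(F_u+\ell_\infty)(Z+v)|\le M$. This proves (8).

**Induction on $N$.** The case $N=1$ is trivial, so let $N\ge2$. For each pair of coordinates, partition the indices $t$ according to the subspace spanned by the projection of $w_t$ onto that coordinate plane.

The sum over the class with zero projection is $F_{u_0}$, for a generic $u_0$ in the plane. The sum over any other class is $F_u-F_{u_0}$, where $u\ne0$ lies in the plane and is orthogonal to the line of that class. By (8), the sum $F_S$ over any class $S$ satisfies $[F_S]_{r-2}\le2[F]_r$.

Call $S$ *small* if $|S|\le N/2$. For a small class, induction gives
$$\sum_{t\in S}[f_t]_1\le2|S|^\beta[F]_r.$$
There are at most $n^4/2$ partitions. Summing over all their small classes gives at most
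$$\frac{n^4}2\cdot2N(N/2)^{\beta-1}[F]_r=\frac{N^\beta}4[F]_r.$$

Two nonparallel vectors have a nonzero $2\times2$ minor. Their indices lie in different classes of some partition, and one of those classes is small. So at most one index $t^*$ lies in no small class. For this index, use $[f_{t^*}]_1\le[F]_r+\sum_{t\ne t^*}[f_t]_1$. The total is at most $(1+N^\beta/2)[F]_r\le N^\beta[F]_r$. ∎

### B.5 CALCULATING THE SIZE BOUND

Let $F$ satisfy (3), so that $F$ is not constant. After merging parallel and constant units, we may assume that it has the form in Lemma 3. If $2r+1>n/4$, then $\log_2N\ge k/64-1$ and (b) follows. We assume otherwise.

**Finding an initial margin.** Let $H_0$ consist of $r+1$ column moves. Let $Z_0$ be an independent matrix with independent $\mathrm{Tri}(\varepsilon)$ entries. Use $Z=X^{H_0}+Z_0$ in Appendix B.4, and put $M=\|F\|_{(r)}$.

A matrix $v$ with $\|v\|_0\le r$ vanishes on some row and some column. Adding $+1$ to that row makes $F$ nonnegative, and adding $-1$ to that column instead makes $F$ negative. By (1), $F$ changes by a uniformly bounded amount over bounded distances. Hence $|F(Z+v)|$ is bounded uniformly in $v$, and $M<\infty$.

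Such a $v$ also vanishes on one of the $r+1$ leader columns of $H_0$. So $F(Z+v)<0$ almost surely. It follows that $M>0$, and we can fix $v$ with $\|v\|_0\le r$ and
$$\mathbb E\,F(Z+v)\le-M/2.\tag{9}$$
Define $G(X)=\mathbb E_{Z_0}F(X+v+Z_0)$.

**Normalizing the units.** By Lemma 3, there are affine functions $\ell_t$ with
$$\sum_t\|f_t-\ell_t\|_{(1)}\le2N^\beta M.$$
Finiteness and (1) imply that $f_t-\ell_t$ is bounded on every coordinate axis. On an axis where $w_t$ vanishes, the slope of $\ell_t$ is therefore zero. On every other axis, the slope is the corresponding entry of $w_t$ times $\lim_{s\to\infty}\varphi_t(s)/s$.

Thus $f_t-\ell_t=\psi_t(\langle w_t,\cdot\rangle)$ for some function $\psi_t$, and
$$m_t:=\|f_t-\ell_t\|_{(1)}=\sup_{s\in\mathbb R}\mathbb E\,|\psi_t(s+\langle w_t,Z\rangle)|.$$
The affine remainder $\sum_t\ell_t$ has $\|\cdot\|_{(1)}\le3N^\beta M$. It is therefore a constant of at most that magnitude.

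**Bounding the Fourier mass.** Put $R=2nL=20n^3$. Both $Z$ and $X+Z_0$ have Euclidean norm at most $R$ when $X\in[-L,L]^{n\times n}$. Define
$$g_t(s)=\psi_t(\langle w_t,v\rangle+s)\,\mathbf 1_{|s|\le R}.$$
By Fubini's theorem,
$$\int|g_t|\le\int_{-2R}^{2R}\mathbb E\,\big|\psi_t(\langle w_t,v\rangle+s+\langle w_t,Z\rangle)\big|\,ds\le4Rm_t.$$
The contribution of this unit to $G$ is $\mathbb E\,g_t(\langle w_t,X+Z_0\rangle)$. By Fourier inversion and (4), its Fourier mass is at most
$$\frac{4Rm_t}{2\pi}\int_{\mathbb R}\frac{ds}{1+\varepsilon^2s^2/12}\le\frac{140n^3m_t}{\varepsilon}.\tag{10}$$
Summing over the units and the constant, $G$ has Fourier mass at most $\Lambda=300n^3N^\beta M/\varepsilon$.

**Combining the bounds.** There are at least $m=n/2-2r-1\ge n/4$ row pairs, and as many column pairs, that are unused in $H_0$ and on which $v$ vanishes. In any proper extension of $H_0$ by these pairs, the last leader of $X^H+v+Z_0$ meets the corresponding condition in (3).

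By (9), Lemma 2 applies to $G/\Lambda$ with $T=\ln(2\Lambda/M)$. It gives
$$\beta\ln N+\ln\frac{600n^3}{\varepsilon}\ \ge\ \frac{\varepsilon\sqrt n}{600}\ \ge\ \frac{\sqrt k}{9600\rho}.$$
Both $\beta$ and $\ln(600n^3/\varepsilon)$ are $O(\ln k)$, which proves (b).

**Bounded types.** Under the restriction in (c), condition (3) still holds for $\|X\|_\infty\le2L$. Indeed, the perturbations required in Appendix B.1 have entries of magnitude at most $2\rho L+\rho+1\le8k^3$.

Take $v=0$, let $H_0$ be a single column move, and put $m=n/2-1\ge n/4$. A vote has an integer score, so $\mathbb E\,G(X^{H_0})\le-1$. Its units are bounded by $1$, so the calculation in (10) gives Fourier mass at most $140n^3N/\varepsilon$. Lemma 2 now yields
$$\ln(140n^3N/\varepsilon)\ge\sqrt k/(9600\rho).$$
This proves (c) and completes Theorem 1. ∎

## C REPLACING THE ROUTER BY A VOTE (THEOREM 2)

Appendix C.1 reduces the task to recognizing a cube in $k$ dimensions. Appendix C.2 does this with a combination of Gaussian bumps. Appendix C.3 converts the combination into a vote.

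### C.1 REDUCTION TO A CUBE

Use the vectors of Lemma 1 and the event $\mathcal E$ from Appendix A. For an attacked input $\tilde x$, put
$$u_{ij}=v_{ij}^\top\tilde x/\rho,\qquad t^{(i)}=(u_{ij}-1)_{j=1}^k.$$
On $\mathcal E$, inequality (2) shows that a type $i$ attack leaves $|u_{ij}-y|\le2/\rho\le1/2$ for all $j$.

Suppose that $\Psi:\mathbb R^k\to[0,\infty)$ satisfies
$$\Psi(t)\ge1\ \text{ if }\|t\|_\infty\le2/\rho,\qquad \Psi(t)\le\frac1{2k}\ \text{ if }\|t\|_\infty\ge3/2.\tag{11}$$
Call these two regions *near* and *far*. Define
$$F_0(u)=\sum_{j=1}^k\Psi(t^{(j)})-3/4.$$
If $y=+1$, then $t^{(i)}$ is near. If $y=-1$, then every $t^{(j)}$ is far, because its $i$th coordinate is $u_{ij}-1\le-3/2$. Thus $yF_0\ge1/4$ on $\mathcal E$, for every attack.

### C.2 CONSTRUCTING THE CUBE TEST

A *bump* is a function $\exp(-\|\mathcal L(\cdot)\|_2^2)$ with $\mathcal L$ an affine map. The constant $1$ is a bump, and so is any product of bumps. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

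**Grouping coordinates.** Divide the $k$ coordinates into $q\le\min\{k,1+32k/\rho^2\}$ groups, each of size at most $\lfloor\rho^2/16\rfloor$. For a group $J$, let $K_J(t)=\exp(-\|t_J\|_2^2)$. If $t$ is near, every $K_J$ is at least $3/4$. If $t$ is far, some $K_J$ is at most $1/4$.

**Reducing the error.** Let $s=\lceil8\ln(4k)\rceil$ and
$$A(x)=\sum_{j<s/2}\binom sjx^j(1-x)^{s-j}.$$
This polynomial maps $[0,1]$ into $[0,1]$ and has weight at most $3^s$. By Hoeffding's inequality, $A\le1/(4k)$ on $[3/4,1]$ and $A\ge3/4$ on $[0,1/4]$. Hence
$$Y(t)=1+\frac3{4q}-\frac1q\sum_JA(K_J(t))$$
is at least $1+1/(2q)$ when $t$ is near, and lies in $[0,1]$ when $t$ is far.

**Amplifying the gap.** Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil\sqrt q\log_2(4k)\rceil$. It has weight at most $3^D$, is bounded by $1$ in absolute value on $[-1,1]$, and increases on $[1,\infty)$. Moreover,
$$T_D\big(1+\tfrac1{2q}\big)\ge\tfrac12(1+q^{-1/2})^D\ge2k.$$
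So $\Psi=T_D(Y)^2/(2k)$ satisfies (11). As a combination of bumps, it has weight at most $3^{2D(s+2)}$. Consequently, $F_0$ is a combination of bumps of weight at most
$$W=\exp\big(C(1+\sqrt k/\rho)\ln^2k\big).$$

**Large boosts.** If $\rho\ge4\sqrt{k\ln(4k)}$, the function $\Psi(t)=2\exp(-\ln(4k)\|t\|_2^2)$ already satisfies (11). In this case we take $W=2k+1$.

### C.3 FROM BUMPS TO LINEAR CLASSIFIERS

Set $\zeta=1/(48W)$ and $\psi(s)=\cos(\sqrt2s)e^{-\zeta s^2}$. For a standard Gaussian vector $g$ and a vector $a$ of length $r$,
$$\mathbb E\,\psi(g^\top a)=\lambda^{-1/2}e^{-r^2/\lambda},\qquad\lambda=1+2\zeta r^2.$$
This differs from $e^{-r^2}$ by at most $6\zeta$, for every $r$. Indeed, if $\lambda\ge2$, both numbers lie between $0$ and $e^{-1/(4\zeta)}\le4\zeta$. If $\lambda\le2$, the mean value theorem in $\lambda$ bounds the difference by $\zeta(r^2+2r^4)e^{-r^2/2}\le6\zeta$.

Replace each bump in $F_0$ by $\mathbb E\,\psi(g^\top\mathcal L(u))$. The resulting function $F_1$ is within $1/8$ of $F_0$ everywhere. Next,
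$$\psi(s)=\frac12\int\psi'(b)\operatorname{sign}(s-b)\,db,\qquad\int|\psi'|\le2+\sqrt{2\pi/\zeta}.$$
Negative coefficients can be absorbed by reversing the linear classifier. For each fixed $u$, ties have measure zero in $b$. It follows that
$$F_1(u)=W_1\,\mathbb E\,\pi(u),\qquad W_1=O(W^{3/2}),$$
where $\pi$ is a random classifier of the form $\operatorname{sign}(a^\top u-b)$.

**Sampling.** We use the uniform convergence theorem of Vapnik and Chervonenkis [1971]. For any probability measure on $\mathbb R^V$ and $0<\alpha<1/2$, it gives a sample of size $O(V\alpha^{-2}\ln(2V/\alpha))$ that approximates the measure of every halfspace to within $\alpha$.

For each $u$, the parameters $(a,b)$ with $\pi(u)=+1$ form a halfspace in dimension $O(k^2)$. Hence there are $N\le(kW)^C$ linear classifiers whose average is within $1/(16W_1)$ of $\mathbb E\,\pi(u)$ for all $u$.

On $\mathcal E$, every attack satisfies $y\,\mathbb E\,\pi(u)\ge1/(8W_1)$, so this vote returns $y$. Since $u$ is linear in $\tilde x$, it is a vote on the original input. Its robust error is at most $k(k+1)\eta$, and the two values of $W$ give the two size bounds in Theorem 2. ∎
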